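\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Eq}{\mathcal{E}}

\begin{document}

\title{Discrete Bids and Equilibrium Selection in the Many Player All-Pay Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the single prize all-pay auction with complete information, uniform tie-breaking and at least three players. With continuous bids it can have a continuum of equilibria. We ask which of them are limits of equilibria of the discrete auction as the bid increment vanishes. If one player has the strictly highest valuation, all of them are. If three or more players share the highest valuation, the answer depends on the arithmetic of the ratio of this valuation to the increment. Along some sequences of increments every equilibrium is a limit. Among the equilibria in which all these players participate, integer ratios retain exactly those in which at most one of them has an atom at zero, and ratios exceeding an odd integer by a small fixed amount retain only the symmetric one. Hence, when the highest valuation is shared, the symmetric equilibrium is the only one with full participation that is approximated at all small increments. With three players, full participation need not be assumed.
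\end{abstract}

\section{Introduction}

In an all-pay auction every participant forfeits her bid and the highest bid takes the prize. It is the standard model of lobbying, rent seeking and other contests in which resources are sunk before the winner is known~\cite{BKV93,HR89,HS87}.

Baye, Kovenock and de Vries~\cite{BKV96} found all its equilibria when bids are real numbers. If the second and third highest valuations coincide, and in particular if the players are identical, the equilibria form a continuum. Actual bids, however, are multiples of a smallest unit. Dziubi\'nski and Jahn~\cite{DJ23} solved the two player auction with integer bids and asked how faithfully the continuous model represents the discrete one. For two players the continuous equilibrium is unique, so the patterns of odd and even bids that they found disappear in the limit. For more players there is more at stake. Does each member of the continuum correspond to an equilibrium of the discrete game? Does discreteness single out one of them?

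We fix the valuations and let the bid increment tend to zero. Call an equilibrium of the continuous auction \emph{robust} if, for every small enough increment, the discrete auction has an equilibrium close to it. We show that if the highest valuation is not shared then every equilibrium is robust. If it is shared by $N\ge3$ players, the discrete equilibrium set does not converge. The equilibria in which all $N$ players participate form a set of dimension $N-2$. All of it is approximated along some sequences of increments, only a one dimensional part when the prize is a whole number of increments, and only the symmetric equilibrium when the prize exceeds an odd number of increments by a small fixed fraction. The symmetric equilibrium is therefore the only robust one with full participation. For three identical players we prove that it is the only robust equilibrium of any kind. For four or more players we do not decide the robustness of equilibria in which one of the $N$ players abstains.

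The closest work is~\cite{DJ23}, which rests on the solution of discrete General Lotto games~\cite{Dz13,Hart08}. Other studies of discrete contests between two players include~\cite{BKV94,CS07,DKL06,Li17}. The reduction to a zero-sum game used in~\cite{DJ23} is not available with three players, and we work with the equilibrium conditions directly. Rasooly and Gavidia-Calderon~\cite{RG20} show, for private values, that discreteness can destroy symmetric pure equilibria. The symmetric equilibrium of the related model of sales was selected in~\cite{BKV92} by adding consumers as players. Taking limits of finite games goes back to Dasgupta and Maskin~\cite{DM86}, and our notion of robustness is in the spirit of essential equilibria~\cite{WJ62}. We know of no earlier result on which equilibria of the continuum arise as such limits.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:analysis} states the results and compares them with the two player case. Section~\ref{sec:concl} concludes. The proofs of the theorems are in the Appendix.

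\section{The model}\label{sec:model}

There are $n\ge3$ risk neutral players with commonly known valuations $w_1\ge\dots\ge w_n>0$. We choose the unit of money so that $w_2=1$ and let $N\ge 2$ be the last index with $w_N=1$. Players $1,\dots,N$ are \emph{contenders} and the others are \emph{outsiders}. The players bid simultaneously and each pays her bid. The prize goes to one of the highest bidders, chosen uniformly at random, also when all bids are zero.

In the \emph{continuous auction} a bid is any non-negative real number. In the \emph{discrete auction} it is a non-negative multiple of $\delta>0$. We put $v=1/\delta$ and count money in increments. This gives the game $\Gamma(v)$, with bids in $\mathbb{Z}_{\ge0}$ and valuations $v_i=w_iv$. A mixed strategy of player $i$ is a random variable $X_i$, with $p_i(k)=\Pr(X_i=k)$. She \emph{uses} the bid $k$ if $p_i(k)>0$. Equilibrium means Nash equilibrium in mixed strategies. No equilibrium strategy uses a bid above the player's valuation.

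We compare a profile of $\Gamma(v)$ with a profile of the continuous auction through the distributions of $X_i/v$, using the largest L\'evy distance over the players. Thus convergence of profiles is weak convergence.

\section{The analysis}\label{sec:analysis}

Uniform tie-breaking amounts to adding an independent uniform variable on $[0,1]$ to each bid. Let $F_i$ be the distribution function of the perturbed bid. Then $F_i(k)=\Pr(X_i<k)$, and $F_i$ is affine between consecutive integers. Put
\[
g_i(x)=v_i\prod_{j\ne i}F_j(x),\qquad W_i(k)=\int_k^{k+1}g_i(x)\,dx .
\]
The payoff of player $i$ from the bid $k$ is $W_i(k)-k$. A profile is an equilibrium with payoffs $u_1,\dots,u_n$ if and only if, for all $i$ and $k$,
\begin{equation}\label{eq:eq}
s_i(k):=k+u_i-W_i(k)\ge0\quad\text{and}\quad p_i(k)s_i(k)=0 .
\end{equation}
Player $i$ is \emph{tight} at $k$ if $s_i(k)=0$ and \emph{slack} at $k$ otherwise. Since $g_i$ is non-decreasing, \eqref{eq:eq} implies
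\begin{equation}\label{eq:upper}
g_i(k+1)\le k+1+u_i .
\end{equation}

Our first observation, of the kind used in~\cite{DM86}, is that discreteness creates no new equilibria in the limit.

\begin{proposition}\label{pr:limit}
Every limit of equilibria of $\Gamma(v)$, as $v\to\infty$, is an equilibrium of the continuous auction.
\end{proposition}

\begin{proof}
Let $G_i$ be the limiting distribution functions, and pass to a subsequence with $u_i/v\to\pi_i$. By~\eqref{eq:upper}, $w_i\prod_{j\ne i}G_j(x)-x\le\pi_i$ at continuity points, and so for all $x\ge0$ by right continuity. Hence no bid gives player $i$ more than $\pi_i$ against the limit profile. The prize is always awarded, so $\sum_i(u_i+\Ex(X_i))/v_i=1$. As rescaled bids are bounded, this identity passes to the limit. The actual payoffs in the limit profile satisfy the same identity and are at most $\pi_i$. So they equal $\pi_i$.\qed
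\end{proof}

We now describe the candidates. Call $b\in[0,1]^N$ \emph{admissible} if at least two of its entries are zero and, when $w_1>1$, $b_1=0$. Let $r(t)$ be the number of contenders with $b_j\le t$ and put
\[
\Phi_b(x)=\exp\left(-\int_x^1\frac{dt}{(r(t)-1)(t+w_1-1)}\right),\qquad 0\le x\le1 .
\]
This function is continuous and strictly increasing. In the profile $\Eq_b$ outsiders bid zero and contender $j$ has the distribution function
\[
G_j(x)=\Phi_b(\max\{x,b_j\}),\qquad 0\le x\le1,
\]
except that $G_1(x)=w_1x\,\Phi_b(x)/(x+w_1-1)$ when $w_1>1$. By dominated convergence, $\Eq_b$ is continuous in $b$.

\begin{theorem}[Baye, Kovenock and de Vries~\cite{BKV96}; see also~\cite{HR89}]\label{th:bkv}
The equilibria of the continuous auction are exactly the profiles $\Eq_b$ with $b$ admissible.
\end{theorem}

A contender with $b_j>0$ is \emph{late}: she has an atom at zero and makes no bid in $(0,b_j)$. If $b_j=1$ she abstains. We say that $\Eq_b$ has \emph{full participation} if $b_j<1$ for every contender. When $w_1=1$, the \emph{symmetric equilibrium} is $\Eq_0$, in which no contender is late.

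Let $\Delta_b(v)$ be the distance from $\Eq_b$ to the set of equilibria of $\Gamma(v)$. Along a sequence $v\to\infty$, the equilibrium $\Eq_b$ \emph{survives} if $\Delta_b(v)\to0$, and it is \emph{eliminated} if $\liminf\Delta_b(v)>0$. It is \emph{robust} if it survives along every sequence. The equilibria surviving along a given sequence form a closed set.

We state the results separately for an unshared and a shared highest valuation.

\begin{theorem}\label{th:strong}
If $w_1>w_2$ then every equilibrium of the continuous auction is robust.
\end{theorem}

When $w_1>w_2=w_3$, expected revenue varies across equilibria~\cite{BKV96}. The theorem shows that this indeterminacy is not an artefact of continuous bids.

\begin{theorem}\label{th:main}
Let $w_1=w_2$ and $N\ge3$, and consider a sequence $v\to\infty$.
\begin{enumerate}[(i)]
\item If $v-\lfloor v\rfloor\to\theta$ with $\frac2n<\theta<\frac{n}{2n-3}$, then every equilibrium survives.
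\item If every $v$ is an integer, then an equilibrium with full participation survives if at most one contender is late, and is eliminated otherwise.
\item If every $\lfloor v\rfloor$ is odd and $v-\lfloor v\rfloor\to\theta$ with $0<\theta<\frac1{100n^2}$, then the symmetric equilibrium survives and every other equilibrium with full participation is eliminated.
\end{enumerate}
\end{theorem}

The interval in the first point is non-empty for every $n\ge3$. So each equilibrium of the continuous auction is a limit of discrete equilibria for a suitable choice of increments.

The second point covers the usual situation in which the prize is a whole number of increments. For $N\ge4$ it eliminates an open and dense set of equilibria, however fine the increment.

The third point leaves a single equilibrium with full participation. Together with the first, it shows that the equilibrium set of the discrete auction has no limit. It also gives the following selection result, whose last part needs a further argument.

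\begin{theorem}\label{th:select}
Let $w_1=w_2$. The symmetric equilibrium is robust, and no other equilibrium with full participation is robust. If $n=3$ then no other equilibrium is robust.
\end{theorem}

\subsection{Comparison with the two player auction}

The difference between two and more players is visible in one identity. Let
\[
y_i(k)=g_i(k+1)-k-u_i
\]
be the gain of player $i$ from deviating to $k$ if she were to win all ties. The function $g_i$ is convex on $[k,k+1]$, so
\[
C_i(k):=g_i(k)+g_i(k+1)-2W_i(k)=\int_0^1t(1-t)g_i''(k+t)\,dt\ge0 .
\]
For $k\ge1$ the definitions give
\begin{equation}\label{eq:key}
y_i(k-1)+y_i(k)=1-2s_i(k)+C_i(k).
\end{equation}

With two players $C_i=0$. While a player is tight, $y_i$ alternates between two values, as it does for the mixtures of uniform distributions on odd and on even numbers in~\cite{DJ23}. With three or more active players $C_i$ is of order $1/k$, and its cumulative effect changes the amplitude of the alternation.

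Informally, selection arises because the two ends of the bid range must agree. At the bottom, the tie at zero leaves the players who are not late with payoffs of a fraction of an increment, while late players earn almost nothing. At the top, these unequal payoffs must fit into the gap between the highest bid and the prize. Whether they can depends on the arithmetic of $v$.

The same reasoning suggests that enlarging the payoffs from the tie at zero should remove both the dependence on $v$ and the restriction to full participation. A minimum positive bid does this.

\begin{theorem}\label{th:min}
Let $w_1=w_2$ and remove the bids $1,\dots,n$ from $\Gamma(v)$. As $v\to\infty$, every sequence of equilibria of the resulting games converges to the symmetric equilibrium.
\end{theorem}

\section{Conclusions}\label{sec:concl}

With a single strongest player, the continuous all-pay auction describes the limit of the discrete equilibrium set exactly. With three or more equally strong players at the top there is no such limit, and among equilibria with full participation only the symmetric one is approximated at all small increments. We have not determined the surviving set for values of $v$ outside the three cases of Theorem~\ref{th:main}, and the constant in its third point is not optimised. For $n\ge4$ and a shared highest valuation, it remains open which equilibria with an abstaining contender are robust.

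\begin{thebibliography}{99}
\bibitem{BKV92} Baye, M., Kovenock, D., de Vries, C.: It takes two to tango: equilibria in a model of sales. Games and Economic Behavior 4, 493--510 (1992)
\bibitem{BKV93} Baye, M., Kovenock, D., de Vries, C.: Rigging the lobbying process: an application of the all-pay auction. American Economic Review 83, 289--294 (1993)
\bibitem{BKV94} Baye, M., Kovenock, D., de Vries, C.: The solution to the Tullock rent-seeking game when $R>2$: mixed-strategy equilibria and mean dissipation rates. Public Choice 81, 363--380 (1994)
\bibitem{BKV96} Baye, M., Kovenock, D., de Vries, C.: The all-pay auction with complete information. Economic Theory 8, 291--305 (1996)
\bibitem{CS07} Cohen, C., Sela, A.: Contests with ties. B.E. Journal of Theoretical Economics 7, Article 43 (2007)
\bibitem{DM86} Dasgupta, P., Maskin, E.: The existence of equilibrium in discontinuous economic games, I: Theory. Review of Economic Studies 53, 1--26 (1986)
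\bibitem{DKL06} Dechenaux, E., Kovenock, D., Lugovskyy, V.: Caps on bidding in all-pay auctions: comments on the experiments of A. Rapoport and W. Amaldoss. Journal of Economic Behavior and Organization 61, 276--283 (2006)
\bibitem{Dz13} Dziubi\'nski, M.: Non-symmetric discrete General Lotto games. International Journal of Game Theory 42(4) (2013)
\bibitem{DJ23} Dziubi\'nski, M., Jahn, K.: Discrete two player all-pay auction with complete information. In: Proc. IJCAI 2023, pp. 2659--2666. arXiv:2305.04696
\bibitem{Hart08} Hart, S.: Discrete Colonel Blotto and General Lotto games. International Journal of Game Theory 36, 441--460 (2008)
\bibitem{HR89} Hillman, A., Riley, J.: Politically contestable rents and transfers. Economics and Politics 1, 17--39 (1989)
\bibitem{HS87} Hillman, A., Samet, D.: Dissipation of contestable rents by small numbers of contenders. Public Choice 54, 63--82 (1987)
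\bibitem{Li17} Li, Z.: Nash equilibria in all-pay auctions with discrete strategy space. Economics Discussion Papers, Kiel Institute for the World Economy (2017)
\bibitem{Nash51} Nash, J.: Non-cooperative games. Annals of Mathematics 54, 286--295 (1951)
\bibitem{RG20} Rasooly, I., Gavidia-Calderon, C.: The importance of being discrete: on the inaccuracy of continuous approximations in auction theory. arXiv:2006.03016 (2020)
\bibitem{WJ62} Wu, W.-T., Jiang, J.-H.: Essential equilibrium points of $n$-person non-cooperative games. Scientia Sinica 11, 1307--1322 (1962)
\end{thebibliography}

\appendix
\section{Appendix: Proofs}

We first collect facts used throughout. In an equilibrium of $\Gamma(v)$, let $T$ be the highest bid used. Since $g_i$ is non-decreasing and $g_i(x)=g_i(1)x^{n-1}$ on $[0,1]$,
\begin{gather}
-s_i(k)\le y_i(k)\le1-s_i(k+1),\label{eq:ybounds}\\
g_i(1)=nW_i(0)\le nu_i,\qquad y_i(0)\le(n-1)u_i,\qquad y_i(T)=v_i-T-u_i .\label{eq:ends}
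\end{gather}
We will also use the identity
\begin{equation}\label{eq:ratio}
F_ig_i/v_i=F_jg_j/v_j .
\end{equation}

\begin{lemma}\label{le:two}
If two players play best responses and both have positive payoffs, then both payoffs are at most $1$.
\end{lemma}

\begin{proof}
Each of the two wins with positive probability at her lowest bid, so they have the same lowest bid $\ell$. For either of them $g_i(\ell)=0$, and convexity gives $g_i(\ell+1)\ge2W_i(\ell)=2(\ell+u_i)$. Now apply~\eqref{eq:upper}.\qed
\end{proof}

\begin{lemma}\label{le:basic}
Let $w_1=1$. For all large $v$, every equilibrium has the following properties.
\begin{enumerate}[(a)]
\item Each contender has $u_i\le1$, and $v-2\le T\le v$.
\item If $i$ uses $k$ and $j$ is a contender, then $(k+u_i)F_i(k+1)\le w_i(k+2)F_j(k+1)$.
\item Outsiders bid zero.
\item If $1\le k\le T$, then some contender who uses $k$ or $k+1$ is tight at $k$.
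\item If $\gamma>0$, $k\le T$, and contender $j$ uses a bid in $[\gamma v,k]$, then $y_j(k)\ge-1-2/\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $h$ be the highest bid of player $i$. Then $F_i(h+1)=1$, so $g_j(h+1)\ge g_i(h+1)\ge h+u_i$ for each contender $j$. By~\eqref{eq:upper}, $u_j\ge u_i-1$. So $u_i>1$ would contradict Lemma~\ref{le:two}. The bid $T+1$ wins for sure, so $v-T-1\le u_1\le1$.

(b) Combine $g_i(k+1)\ge k+u_i$ and $g_j(k+1)\le k+2$ with~\eqref{eq:ratio}.

(c) Suppose the highest bid used by any outsider is $k\ge1$, and outsider $i$ uses it. By (b), $k\le2w_i/(1-w_i)$ and $F_j(k+1)\ge1/3$ for each contender $j$. Then $k+2\ge g_1(k+1)\ge3^{-N}v$, which fails for large $v$.

(d) Let $k'\ge k$ be least such that some player $i$ uses $k'$. By (c) she is a contender. If $k'>k$ then $g_i$ is constant on $[k,k']$, so
\[
W_i(k)=g_i(k')\ge2W_i(k')-g_i(k'+1)\ge k'-1+u_i .
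\]
Hence $k'=k+1$ and $i$ is tight at $k$.

(e) Let contender $i$ be tight at $k$, and let $h\ge\gamma v$ be the largest bid not above $k$ that $j$ uses. By (b), $F_j(k+1)=F_j(h+1)\le(1+2/h)F_i(k+1)$. By~\eqref{eq:ratio}, $g_j(k+1)\ge k/(1+2/h)\ge k-2/\gamma$.\qed
\end{proof}

\begin{lemma}\label{le:late}
Let $w_1=1$, let a sequence of equilibria converge to $\Eq_b$, and let $b_j>0$. Then $u_j\to0$, and for some $\gamma>0$ player $j$ eventually uses no bid in $[1,\gamma v]$.
\end{lemma}

\begin{proof}
Take a contender $i$ with $b_i=0$ and fix $x>0$. Let $k$ be the largest bid not above $xv$ that $j$ uses. It exists for large $v$ because $G_j(0)>0$. By Lemma~\ref{le:basic}(b),
\[
\limsup\frac{k+u_j}{k+2}\le\frac{G_i(x)}{G_j(0)} .
\]
The right side tends to $0$ with $x$. Once it is below $1/3$, we have $k=0$ eventually, and $\limsup u_j\le2G_i(x)/G_j(0)$.\qed
\end{proof}

\begin{lemma}\label{le:identify}
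Let $b_1=b_2=0$. Suppose that the distribution functions of $\Eq_{b'}$ satisfy $G_j(x)=G_2(\max\{x,b_j\})$ for $x>0$ and $3\le j\le N$, and that $G_1=G_2$ if $w_1=1$. Then $b'=b$.
\end{lemma}

\begin{proof}
$G_2$ is the smallest of the functions $\Phi_{b'}(\max\{x,b'_j\})$ in the profile, so $G_2=\Phi_{b'}$. The claim follows because $\Phi_{b'}$ is strictly increasing.\qed
\end{proof}

The next four parts all assume $w_1=1$. They treat, in turn:
\begin{itemize}
\item equilibria in which all payoffs are small (Proposition~\ref{pr:small});
\item the payoffs that are possible when the limit has full participation and a late player (Proposition~\ref{pr:top});
\item the construction of equilibria with late players (Proposition~\ref{pr:construct});
\item three players, one of whom abstains (Proposition~\ref{pr:three}).
\end{itemize}
The last part derives the theorems.

\subsection*{The case of small payoffs}

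\begin{proposition}\label{pr:small}
Let $w_1=1$ and let $v$ be large. Suppose that in an equilibrium each contender has $u_i\le\eta$, where $0<\eta\le1/(100n^2)$. After relabelling the contenders,
\[
y_1(k)\ge1-n\eta\ \text{ for all odd }k\le T,\qquad \Pr(X_j\ge2)\le15n^2\eta\ \text{ for all }j\ge3 .
\]
\end{proposition}

\begin{proof}
Put $\varepsilon=n\eta\le1/(100n)$. If contender $i$ is tight at $1$, then $W_i(1)\ge1>g_i(1)$ by~\eqref{eq:ends}, so some other contender uses $1$. Apply this first to the player given by Lemma~\ref{le:basic}(d) and then to the player just found. It follows that two contenders use $1$. Call them $1$ and $2$. By~\eqref{eq:key} and~\eqref{eq:ends}, $y_i(1)\ge1-\varepsilon$ for $i=1,2$.

Let $k$ be even, $2\le k\le T$, and assume $y_i(k-1)\ge1-\varepsilon$ for $i=1,2$. Then $g_i(k)\ge k+u_i-\varepsilon$ for these players, and all $F_j(k)$ are positive. Put $q_j=p_j(k)/F_j(k)$. For $i=1,2$,
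\[
g_i(k)\Big(1+\tfrac12\sum_{j\ne i}q_j\Big)\le W_i(k)\le g_i(k)+\varepsilon,
\quad\text{so}\quad
\sum_{j\ne i}q_j\le\frac{2.01\,\varepsilon}{k}.
\]
Hence every contender $l$ satisfies
\begin{equation}\label{eq:g5}
g_l(k+1)\le(k+\eta)e^{4.02\varepsilon/k}\le ke^{5\varepsilon/k}.
\end{equation}

Suppose $k+1\le T$. Put $q'_j=p_j(k+1)/F_j(k+1)$ and let $l$ maximise $q'_l$. Some contender is tight at $k+1$, so~\eqref{eq:g5} gives $k+1\le ke^{5\varepsilon/k}(1+q'_l)^n$. Since $\log(1+1/k)\ge3/(4k)$, we get $\log(1+q'_l)\ge0.73/(nk)$. In particular $l$ is tight at $k+1$.

Let $j$ be player $1$, player $2$, or any player who uses $k$. Then $g_j(k+1)\ge k-\varepsilon\ge ke^{-2\varepsilon/k}$. Put $R=(1+q'_l)/(1+q'_j)\ge1$. For $t\in[0,1]$,
\[
\frac{g_j(k+1+t)}{g_l(k+1+t)}=\frac{g_j(k+1)}{g_l(k+1)}\cdot\frac{1+tq'_l}{1+tq'_j}\ge e^{-7\varepsilon/k}\big(1+t(R-1)\big).
\]
As $g_l$ is non-decreasing, integration gives
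\[
W_j(k+1)\ge e^{-7\varepsilon/k}\,\tfrac{1+R}{2}\,W_l(k+1)\ge e^{-7\varepsilon/k}\sqrt R\,W_l(k+1).
\]
On the other hand $W_j(k+1)\le k+1+\eta\le e^{\varepsilon/k}W_l(k+1)$. So $\log R\le16\varepsilon/k\le0.16/(nk)$, and therefore
\[
q'_j\ge\frac1{2nk}\ge2q_j .
\]

Thus players $1$ and $2$ use $k+1$, and $p_j(k+1)\ge2p_j(k)$ for every $j$. On each unit interval, $g_i''$ is a sum of terms containing two factors $p$ and otherwise non-decreasing factors $F$. Hence $C_i(k+1)\ge4C_i(k)$. Subtracting~\eqref{eq:key} at $k$ from~\eqref{eq:key} at $k+1$,
\begin{equation}\label{eq:rise}
y_i(k+1)-y_i(k-1)\ge\tfrac34C_i(k+1)\ge0,\qquad i=1,2 .
\end{equation}
This completes the induction and proves the first claim.

For $j\ge3$ we have $C_1(k+1)\ge g_1(k+1)q'_2q'_j/3\ge q'_j/(7n)$. By~\eqref{eq:rise},
\[
p_j(k)+p_j(k+1)\le\tfrac32q'_j\le14n\big(y_1(k+1)-y_1(k-1)\big).
\]
The differences on the right sum to at most $\varepsilon$, because $y_1\le1$. If $T$ is even, one further term $p_j(T)\le2\varepsilon$ remains. So $\Pr(X_j\ge2)\le15n\varepsilon$.\qed
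\end{proof}

\subsection*{The case of full participation with a late player}

\begin{proposition}\label{pr:top}
Let $w_1=1$, $N\ge3$ and $d=1/(N-1)$. Suppose that a sequence of equilibria converges to an equilibrium with full participation and a late player, and that $v-T\to\tau$ and $u_j\to\bar u_j$. Then $0\le\tau\le1$, and one of the following holds:
\begin{enumerate}[(A)]
\item for some $e\in[0,d]^N$, $\bar u_j=\tau-\sum_{l\ne j}e_l$ for all contenders $j$;
\item $\tau=0$ and exactly one contender has $\bar u_j=0$.
\end{enumerate}
\end{proposition}

We start by magnifying the highest bids. Consider any sequence of equilibria converging to some $\Eq_b$, with or without full participation. Two contenders have $b_i=0$ and so eventually use bids in $[v/4,v/2]$. By Lemma~\ref{le:basic}(e), their $y_i(k)$ are bounded for $v/2\le k\le T$. Since
\[
g_i(k+1)p_j(k)\le g_i(k+1)-g_i(k)=1+y_i(k)-y_i(k-1),\qquad j\ne i,
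\]
every $p_j(T-t)$ with $t$ fixed is $O(1/v)$. Along a subsequence, for all contenders $j$ and all $t\ge0$,
\[
\tfrac12v\,p_j(T-t)\to e_j^t,\qquad s_j(T-t)\to s_j^t,\qquad y_j(T-t)\to y_j^t .
\]
Put $\mu^t=\sum_je_j^t$. At $k=T-t$, both $g_j(k+1)-W_j(k)$ and $W_j(k)-g_j(k)$ tend to $\mu^t-e_j^t$. Therefore
\begin{equation}\label{eq:lin}
\begin{gathered}
y_j^t=\mu^t-e_j^t-s_j^t,\qquad y_j^{t+1}=1-\mu^t+e_j^t-s_j^t,\\
e_j^t\ge0,\qquad s_j^t\ge0,\qquad e_j^ts_j^t=0,\qquad y_j^t\le1,\qquad\min_js_j^t=0 .
\end{gathered}
\end{equation}
The last relation comes from Lemma~\ref{le:basic}(d). In this system we call $j$ tight at $t$ if $s_j^t=0$ and slack otherwise.

\begin{lemma}\label{le:rigid}
Let $N\ge3$ and let $(y^t)_{t\ge0}$ be a bounded solution of~\eqref{eq:lin}. Then either $y_j^0=\sum_{l\ne j}e_l$ for all $j$, with some $e\in[0,d]^N$, or one coordinate of $y^0$ is zero and all others are negative.
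\end{lemma}

\begin{proof}
Put $\sigma^t=\sum_js_j^t$ and $Q(z)=\sum_j z_j^2-d(\sum_j z_j)^2$. With $f_j=\mu^t-e_j^t-\frac12$ we have $y^t-\frac12=f-s^t$ and $y^{t+1}-\frac12=-(f+s^t)$. Using $e_j^ts_j^t=0$,
\[
Q(y^{t+1}-\tfrac12)-Q(y^t-\tfrac12)=4\Big(\sum_jf_js_j^t-d\sigma^t\sum_jf_j\Big)=2d\sigma^t .
\]
As $y^t$ is bounded, $\sigma^t\to0$.

Put $a_j^t=d\sum_ly_l^t-y_j^t$. By~\eqref{eq:lin},
\begin{equation}\label{eq:a}
a_j^t=e_j^t+s_j^t-d\sigma^t,\qquad a_j^{t+1}=d-e_j^t+s_j^t-d\sigma^t .
\end{equation}
So $a_j^{t+1}=d+a_j^t$ for slack $j$, and $a_j^{t+1}\le\min\{d,d-a_j^t\}$ for tight $j$. We measure the distance of $a^t$ from $[0,d]^N$ by
\[
A^t=\sum_j(-a_j^t)^+,\qquad B^t=\sum_j(a_j^t-d)^+,\qquad M^t=\max\{A^t,B^t\}.
\]
Then $A^t\le Nd\sigma^t$ and $B^{t+1}=\sum_{j\text{ slack}}(a_j^t)^+\le\sigma^t$, so $M^t\to0$. We claim that
\begin{equation}\label{eq:M}
M^{t+1}\ge\min\{M^t,d\}\qquad\text{for }t\ge1 .
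\end{equation}

If every $j$ with $a_j^t>d$ is tight, then $A^{t+1}\ge B^t$. Otherwise $B^{t+1}>d$. So it remains to prove $B^{t+1}\ge\min\{A^t,d\}$.

Let $h\ge1$ players be tight at $t$. By~\eqref{eq:a}, $\sum_{j\text{ slack}}a_j^t=(h-1)d\sigma^t$, and $a_j^t\ge-d\sigma^t$ for tight $j$. If some tight $j$ has $a_j^t\ge0$, then $\sum_{j\text{ tight}}(-a_j^t)^+\le\sum_{j\text{ slack}}a_j^t$, which rearranges to $A^t\le B^{t+1}$.

If no tight $j$ has $a_j^t\ge0$, then $B^{t+1}=\sum_j(a_j^t)^+$, and there are two possibilities. If $\sigma^{t-1}=0$, then $y^t=1-y^{t-1}\ge0$. So $\sum_ja_j^t=d\sum_jy_j^t\ge0$ and $B^{t+1}\ge A^t$. If $\sigma^{t-1}>0$, then one of the at most $N-1$ players slack at $t-1$ has $s_j^{t-1}\ge d\sigma^{t-1}$. For her $a_j^t\ge d$, so $B^{t+1}\ge d$. This proves~\eqref{eq:M}.

Since $M^t\to0$, \eqref{eq:M} forces $M^1=0$, that is, $a^1\in[0,d]^N$. If $\sigma^0=0$, then $e^0=d-a^1\in[0,d]^N$ gives the first alternative. If $\sigma^0>0$, then $a^1\le d$ gives $s_j^0\le d\sigma^0$ for all $j$. So exactly one player $l$ is tight, and all others have $s_j^0=d\sigma^0$. Then $y_l^0=0$, and $y_j^0=e_l^0-d\sigma^0$ for $j\ne l$. If this number is negative we have the second alternative. Otherwise it lies in $[0,d]$, because $a_l^1\ge0$. We then take it as $e_l$ and put $e_j=0$ for $j\ne l$.\qed
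\end{proof}

\begin{proof}[of Proposition~\ref{pr:top}]
By full participation there is $\gamma>0$ such that every contender eventually uses a bid in $[\gamma v,(1-\gamma)v]$. By Lemma~\ref{le:basic}(e), $(y^t)$ is bounded. By~\eqref{eq:ends}, $y_j^0=\tau-\bar u_j$. The late player has $\bar u_j=0$ by Lemma~\ref{le:late}, so $0\le\tau\le1$. The first alternative of Lemma~\ref{le:rigid} is (A). In the second, one contender has $\bar u_l=\tau$ and all others have more, which gives (B).\qed
\end{proof}

\subsection*{Construction of equilibria with late players}

\begin{proposition}\label{pr:construct}
Let $w_1=1$, $2\le m<N$, and $0=b_1=\dots=b_m<b_{m+1}<\dots<b_N<1$. Then $\Eq_b$ survives along a sequence $v\to\infty$ in each of the following cases:
\begin{enumerate}[(a)]
\item $m=2$ and $v-\lfloor v\rfloor\to\theta\in\big(\frac2n,\frac n{2n-3}\big)$;
\item $m=N-1$ and every $v$ is an integer.
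\end{enumerate}
\end{proposition}

Put $T=\lceil v\rceil-1$, so that $v-T\to\theta$, with $\theta=1$ in case (b). Call players $1,\dots,m$ \emph{early}. Let $k_j=1$ for early $j$ and $k_j=\lfloor b_jv\rfloor$ for late $j$, and let $S_k=\{j\le N:k_j\le k\}$.

Given candidate payoffs $u_1=\dots=u_m=u$ and $u_{m+1},\dots,u_N$ in $[0,1]$, we build a profile from the top down. Outsiders bid zero, and $F_j(T+1)=1$ for all $j$. For $k=T,\dots,1$ we put $p_j(k)=0$ for $j\notin S_k$. For $j\in S_k$ we choose $z_j(k)=p_j(k)/F_j(k+1)$ so that $W_i(k)=k+u_i$ for all $i\in S_k$. These equations read
\begin{equation}\label{eq:rec}
\int_0^1\prod_{j\in S_k\setminus\{i\}}\big(1-tz_j(k)\big)\,dt=\frac{k+u_i}{k+u_i+y_i(k)},\qquad i\in S_k .
\end{equation}
The remaining mass $F_j(1)$ goes to the bid $0$. The signs of the $z_j(k)$ are checked later; identity~\eqref{eq:key} does not depend on them. For $j\in S$ and $|S|\ge2$ define
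\[
a_j^S(k)=\frac{\sum_{i\in S}y_i(k)}{|S|-1}-y_j(k),\qquad
\kappa_r=\frac{2(r-2)}{3(r-1)},\qquad
\lambda(k)=\prod_{h=k+1}^T\Big(\frac{\kappa_{|S_h|}}h-1\Big).
\]
Note that $|\lambda(k)|\le1$ and that $\lambda(k)$ does not depend on the candidate payoffs.

\begin{lemma}\label{le:average}
There is $K$ such that, for $K\le k\le T$, the recursion~\eqref{eq:rec} has a solution that is continuous in the candidate payoffs, is the same for all early players, and satisfies
\begin{align}
z_j(k)&=2a_j^{S_k}(k)/k+O(k^{-2}), && j\in S_k,\label{eq:z}\\
y_i(k)-\tfrac12&=\lambda(k)\big(v-T-u_i-\tfrac12\big)+O(1/k), && i\in S_{k+1}.\label{eq:avg}
\end{align}
$K$ and the implied constants depend only on $n$.
\end{lemma}

\begin{proof}
Suppose $|y_i(k)|\le3$ for $i\in S_k$, and let $r=|S_k|$. The left side of~\eqref{eq:rec} is $1-\frac12\sum_{j\ne i}z_j+O(|z|^2)$. Its linear part is invertible for $r\ge2$. For large $k$ the inverse function theorem gives a unique small solution, continuous in the data. By uniqueness it is symmetric in the early players. Writing $a_j=a_j^{S_k}(k)$, we have $\sum_{j\ne i}a_j=y_i(k)$, which gives~\eqref{eq:z}. Substituting into the integral for $C_i$,
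\[
C_i(k)=\frac4{3k}\sum_{\{j,l\}\subseteq S_k\setminus\{i\}}a_ja_l+O(k^{-2}),
\]
where the sum is over pairs of distinct players.

Put $x_i(k)=y_i(k)-\frac12$. Then $a_j=\frac1{2(r-1)}+\zeta_j$, where the $\zeta_j$ are linear in $x(k)$ and $\sum_{j\ne i}\zeta_j=x_i(k)$. So the sum over pairs equals $\frac{r-2}{2(r-1)}x_i(k)$ plus an even polynomial in $x(k)$. By~\eqref{eq:key},
\[
x_i(k-1)=\Big(\frac{\kappa_r}k-1\Big)x_i(k)+\frac{P_i(x(k))}k+O(k^{-2}),
\]
with $P_i$ an even polynomial depending only on $S_k$. In particular $x(k-1)=-x(k)+O(1/k)$. If $S_{k-1}=S_k$, the terms with $P_i$ therefore cancel over two steps, and
\[
x_i(k-2)=\Big(\frac{\kappa_r}{k-1}-1\Big)\Big(\frac{\kappa_r}k-1\Big)x_i(k)+O(k^{-2}).
\]
The set $S_k$ takes at most $N$ values. So the steps from $T$ down to $k$ can be paired, apart from at most $N$ steps with error $O(1/k)$ each. All multipliers have modulus at most $1$, and summing the errors gives~\eqref{eq:avg}. For large $K$, \eqref{eq:avg} keeps $|y_i(k)|\le3$, so the induction continues down to $K$.\qed
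\end{proof}

\begin{proof}[of Proposition~\ref{pr:construct}]
We let $u$ range over a compact interval $I\subset(0,1)$, chosen below, and let each late $u_j$ range over $[0,v^{-1/N}]$. All estimates are uniform on this box and hold for large $v$. The letter $c$ denotes positive constants independent of $v$.

\smallskip\noindent\emph{Step 1: the range where only early players bid.}
For $1\le k<k_{m+1}$, \eqref{eq:rec} is the single equation
\[
\int_0^1(1-tz)^{m-1}dt=\frac{k+u}{k+u+y},\qquad y=y_1(k).
\]
If $0<y<1$, the right side lies in $(\frac12,1)$. So there is a unique solution $z\in(0,1)$, which is the one of Lemma~\ref{le:average} when $k\ge K$. It satisfies
\begin{equation}\label{eq:zlow}
z\ge\frac{2y}{(m-1)(k+2)} .
\end{equation}
The resulting $y_1(k-1)$ is a continuous function of $(y,u)$ that does not involve $v$. It is at least $1-y$ by~\eqref{eq:key}, with equality if $m=2$. It is less than $1$ because $g_1(k)<W_1(k)$. So it lies in $(0,1)$ again.

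\smallskip\noindent\emph{Step 2: choice of $I$.}
Let $k\ge k_{m+1}-1$ and let $S\subseteq S_{k+1}$ contain the early players. By~\eqref{eq:avg}, for $j\in S$,
\begin{equation}\label{eq:apos}
(|S|-1)\,a_j^S(k)=\tfrac12+\lambda(k)\Big(\theta-mu+(|S|-1)u_j-\tfrac12\Big)+o(1).
\end{equation}
We choose $I$ so that:
\begin{enumerate}[(P1)]
\item all $z_j(k)$ are non-negative, and $z_1(k)\ge c/k$ for $1\le k<k_N$;
\item $a_j^S(k_j-1)\ge c$ for each late $j$, where $S=S_{k_j}$;
\item $y_1(0)/(n-1)\in I$.
\end{enumerate}

In case (a), write $\lambda=\lambda(0)$ and
\[
u_\lambda=\frac{\frac12+\lambda(\theta-\frac12)}{n-1+\lambda}.
\]
This is monotone in $\lambda\in[-1,1]$, so it lies between $\theta/n$ and $(1-\theta)/(n-2)$. By the assumption on $\theta$, both of these values of $u$ satisfy
\[
u>0,\qquad2u<\theta,\qquad\theta+(n-3)u<1 .
\]
Hence, for a small fixed $\beta>0$, these inequalities hold with a uniform margin on $I=[u_\lambda-\beta,u_\lambda+\beta]$. They keep $\theta-2u+(|S|-1)u_j$ inside $(0,1)$ with a margin, for early and late $j$ alike. So every $a_j^S(k)$ in~\eqref{eq:apos} is at least $c$, and $y_1(k_3-1)\in[c,1-c]$. Below $k_3$ we have $y_1(k-1)=1-y_1(k)$. Now (P1) and (P2) follow from~\eqref{eq:z} and~\eqref{eq:zlow}. Since $\kappa_2=0$, we also get $y_1(0)=\frac12+\lambda(\theta-u-\frac12)+o(1)$. Thus
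\[
\frac{y_1(0)}{n-1}-u_\lambda=-\frac{\lambda(u-u_\lambda)}{n-1}+o(1),
\]
which gives (P3).

In case (b), $|\lambda(k_N-1)|\to b_N^{\kappa_N}<1$. By~\eqref{eq:avg} there is a constant $K'$ such that $y_1(k)\in[c,1-c]$ for $K'\le k<k_N$ and all $u\in[0,1]$. By Step 1 and compactness, the same holds for $0\le k<k_N$ with a smaller constant $c_0$. Put
\[
I=\Big[\frac{c_0}{n-1},\frac{1-c_0}{n-1}\Big],
\]
so that (P3) holds. On $I$ the number $1-(N-1)u$ stays away from $0$ and $1$. So~\eqref{eq:apos} gives (P2), and with~\eqref{eq:z} it gives $z_N(k)>0$ for $k\ge k_N$. For $k<k_N$, (P1) follows from~\eqref{eq:zlow}.

It remains to see that $z_1(k)\ge0$ for $k\ge k_N$. Equation~\eqref{eq:rec} for $i=N$ involves only $z_1(k)$, and shows that it has the sign of $y_N(k)$. Now $y_N(T)=1-u_N\in[0,1]$. If $y_N(k)\in[0,1]$, then $z_1(k)\ge0$, so $g_N$ is non-decreasing and convex on $[k,k+1]$. Hence $1-y_N(k)\le y_N(k-1)\le1$. By induction $y_N(k)\in[0,1]$ throughout.

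\smallskip\noindent\emph{Step 3: a fixed point.}
For late $j$, $F_j(1)=\prod_{k\ge k_j}(1-z_j(k))\ge c$ by~\eqref{eq:z}. For fixed $k\ge1$, $g_1(k)$ is bounded, so
\begin{equation}\label{eq:F1}
F_1(k)=O\big(v^{-1/(m-1)}\big).
\end{equation}
By~\eqref{eq:ratio}, $g_j(1)=g_1(1)F_1(1)/F_j(1)\le v^{-1/N}$ for late $j$. So the continuous map that replaces $u$ by $y_1(0)/(n-1)$ and each late $u_j$ by $g_j(1)/n$ sends the box into itself. By Brouwer's theorem it has a fixed point. There $g_i(1)=nu_i$, that is, $W_i(0)=u_i$, for every contender.

\smallskip\noindent\emph{Step 4: no profitable deviation.}
At the fixed point each contender $i$ earns $u_i$ at the bid $0$ and at all bids from $k_i$ to $T$. Higher bids earn at most $v-T-1\le0$. We show that $W_j(k)\le k$ for late $j$ and $1\le k<k_j$.

First let $k=k_j-1$, $S=S_{k_j}$ and $r=|S|$, so that $S_k=S\setminus\{j\}$. We have $W_j(k)=g_j(k+1)\big(1-\frac12\sum_{i\in S_k}z_i(k)+O(k^{-2})\big)$. By~\eqref{eq:z},
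\[
k-W_j(k)=\frac{\sum_{i\in S_k}y_i(k)}{r-2}-y_j(k)+o(1)=\frac{r-1}{r-2}\,a_j^S(k)+o(1),
\]
which is positive by (P2).

On $[1,k_j]$ the function $F_j$ is a constant $\alpha\ge c$, and $\alpha g_j=g_1F_1$. Since $g_1$ is non-decreasing, for $2\le k<k_j$,
\[
\alpha W_j(k-1)\le F_1(k)(k-1+u),\qquad\alpha W_j(k)\ge\big(F_1(k)+\tfrac12p_1(k)\big)(k+u).
\]
By (P1),
\[
\frac{W_j(k)/k}{W_j(k-1)/(k-1)}\ge\Big(1+\frac c{2k}\Big)\Big(1-\frac1{k(k-1)}\Big),
\]
which is at least $1$ once $k$ exceeds some constant $K''$. Hence $W_j(k)\le k$ for $K''\le k<k_j$. For $1\le k<K''$, $W_j(k)\to0$ by~\eqref{eq:F1}.

Finally, an outsider $l$ has $W_l(k)\le w_lW_N(k)\le w_l(k+u_N)\le k$ for $k\ge1$, as $u_N\to0$. So the profile is an equilibrium.

\smallskip\noindent\emph{Step 5: convergence.}
By Proposition~\ref{pr:limit} and Theorem~\ref{th:bkv}, every limit point of these equilibria is some $\Eq_{b'}$. The early players use the same strategy. For late $j$, $F_j$ is constant on $[1,k_j]$, and $F_j(k)/F_1(k)=g_1(k)/g_j(k)=1+O(1/v)$ for $k\ge k_j$. By Lemma~\ref{le:identify}, $b'=b$.\qed
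\end{proof}

\subsection*{The case of three players, one of whom abstains}

\begin{proposition}\label{pr:three}
If $n=N=3$ and $w_1=1$, then $\Eq_{(0,0,1)}$ is not robust.
\end{proposition}

\begin{proof}
Suppose it is robust. Apply Lemma~\ref{le:late} along $v=2h+1+\theta$, $h\to\infty$, for each fixed $\theta\in(0,1)$, and take a diagonal sequence. This gives equilibria converging to $\Eq_{(0,0,1)}$, with $\lfloor v\rfloor$ odd and $u_3<v-\lfloor v\rfloor\to0$.

Then $T=\lfloor v\rfloor$, since otherwise player $3$ would gain by bidding $\lfloor v\rfloor$. For the same reason she is not the only player to use $T$. So we may assume that player $1$ uses $T$, and then $u_1\to0$. Pass to a subsequence with $u_2\to u$ and to the limit system~\eqref{eq:lin}. Even values of $t$ correspond to odd bids, and
\[
y^0=(0,-u,0),\qquad s_1^0=0 .
\]
If $u=0$, Proposition~\ref{pr:small} at $k=T$ contradicts $y^0=0$. So $u>0$.

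By Lemma~\ref{le:late}, player $3$ uses no bid in $[1,\gamma v]$. If her lowest positive bid were unboundedly far below $T$, Lemma~\ref{le:basic}(e) would make $(y^t)$ bounded along a subsequence. But $y^0$ has neither of the forms in Lemma~\ref{le:rigid}. So there is an even $t_0\ge2$ such that, eventually, she uses no bid in $[1,T-t_0+1]$.

\smallskip\noindent\emph{Step 1: the bids $1\le k\le T-t_0$.}
Here $C_1(k)=C_2(k)=0$. By Lemma~\ref{le:basic}(d), if one of the players $1,2$ is slack at $k$, then the other, $l$, is tight. As $g_l$ is then constant on $[k,k+1]$,
\begin{equation}\label{eq:duel}
y_l(k)=0\quad\text{and}\quad y_l(k-1)=1 .
\end{equation}
In particular neither player is slack at two consecutive bids of this range.

We claim that for odd $k$ in the range, $y_2(k)\le0$ or $y_1(k)\ge1-2u_1$. Suppose $y_2(k)>0$. By~\eqref{eq:duel} player $1$ is tight at $k$, so it is enough to show $y_1(k-1)\le2u_1$. This follows from~\eqref{eq:ends} if $k=1$, and from~\eqref{eq:key} if $y_1(k-2)\ge1-2u_1$. Otherwise, by induction, $y_2(k-2)\le0$. If player $2$ were tight at $k-1$, \eqref{eq:key} would give $y_2(k)\le0$. So she is slack, and $y_1(k-1)=0$ by~\eqref{eq:duel}.

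If $u_1,u_2<\frac12$, more is true. Suppose $k$ is odd and $y_i(k-1)\le2u_i<1$ for $i=1,2$. By~\eqref{eq:duel} both players are tight at $k$, so $y_i(k)\ge1-2u_i$ and $y_i(k+1)\le2u_i$. By induction from~\eqref{eq:ends}, this holds throughout the range. In the limit we obtain
\begin{gather}
y_2^{t_0}\le0\ \text{ or }\ y_1^{t_0}=1,\label{eq:D1}\\
y_1^{t_0}=1\ \text{ and }\ y_2^{t_0}\ge1-2u,\quad\text{if }u<\tfrac12 .\label{eq:D2}
\end{gather}

\smallskip\noindent\emph{Step 2: two properties of the limit system.}
Since $|e_j^t-s_j^t|=e_j^t+s_j^t$, \eqref{eq:lin} gives $|y_i^{t+1}-y_j^{t+1}|\ge|y_i^t-y_j^t|$. So for all $t$,
\begin{equation}\label{eq:gap}
|y_2^t-y_1^t|\ge u,\qquad|y_2^t-y_3^t|\ge u .
\end{equation}

Next suppose that a player $j$ is slack at $t-1$ and at $t$. If only one player $l$ is tight at $t-1$, then $\mu^t\ge y_l^t=1$, so $y_j^{t+1}<0$. If both other players $i,l$ are tight at $t-1$, then $2-\mu^{t-1}=y_i^t+y_l^t\le\mu^t$, so
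\[
y_j^{t+1}=1+y_j^t-2\mu^t<2-\mu^{t-1}-2\mu^t\le0 .
\]
In both cases $j$ is slack at $t+1$, and hence forever. By Step 1 this is impossible for $j=1,2$. Since $y_j^t<0$ with $t\ge1$ implies slackness at both $t-1$ and $t$,
\begin{equation}\label{eq:nonneg}
y_1^t\ge0\ \text{ and }\ y_2^t\ge0\qquad\text{for }t\ge1 .
\end{equation}

\smallskip\noindent\emph{Step 3: $u\le\frac13$.}
Suppose $t\ge2$ is even, $y_1^t=1$ and $y_2^t\ge1-2u$. By~\eqref{eq:lin}, at $t-1$ we have $e_2=e_3=s_1=0$ and $e_1\le2u$. So $y_1^{t-1}=0$ and $y_2^{t-1},y_3^{t-1}\le2u<1$. By~\eqref{eq:gap}, $y_2^{t-1}+y_3^{t-1}\le3u\le1$.

At least two players are tight at $t-2$, since a sole tight player $l$ would have $y_l^{t-1}=1$. If player $1$ were slack at $t-2$, then $y_1^{t-1}=0$ would give $\mu^{t-2}<1$, and so $y_2^{t-1}+y_3^{t-1}=2-\mu^{t-2}>1$. If player $2$ were slack, then $y_1^{t-1}=0$ would give $e_3^{t-2}=1$, and so $y_2^{t-1}<0$, against~\eqref{eq:nonneg}. Hence both are tight, $y_1^{t-2}=1$ and $y_2^{t-2}\ge1-2u$. Starting from~\eqref{eq:D2} we reach $y_1^0=1$, a contradiction.

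\smallskip\noindent\emph{Step 4: $u>\frac13$.}
We show that player $1$ is never slack. Otherwise let $t\ge1$ be the first time she is. Up to $t$, $y_1$ equals $0$ at even times and $1$ at odd times. If $t$ were odd, then $y_1^{t+1}<0$, against~\eqref{eq:nonneg}. So $t$ is even, $y_1^t=0$, and $y_2^t\ge u$ by~\eqref{eq:gap} and~\eqref{eq:nonneg}.

Write $e_2,e_3,s_2$ for the values at $t$. Then $e_3\ge y_2^t>\frac13$, so player $3$ is tight at $t$, and
\[
y^{t+1}=(1-2e_2-2e_3,\ 1-e_3-s_2,\ 1-e_2).
\]
By~\eqref{eq:nonneg}, $e_2+e_3\le\frac12$. Also $y_3^{t+1}>y_1^{t+1}+y_2^{t+1}$, because $3e_3>1$. By Step 2, player $1$ is tight at $t+1$. If player $2$ were tight too, we would have $y_1^{t+1}+y_2^{t+1}\ge\mu^{t+1}\ge y_3^{t+1}$. So she is slack, and $\mu^{t+1}\ge y_1^{t+1}+y_3^{t+1}$. Therefore
\[
y_2^{t+2}=1+y_2^{t+1}-2\mu^{t+1}\le6(e_2+e_3)-3e_3-2<0,
\]
against~\eqref{eq:nonneg}. So player $1$ is never slack. Then $y_1^{t_0}=0$ and $y_2^{t_0}\ge u>0$, which contradicts~\eqref{eq:D1}.\qed
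\end{proof}

\subsection*{Proofs of Theorems~\ref{th:strong}--\ref{th:min}}

\begin{proof}[of Theorem~\ref{th:strong}]
Relabel so that $b_1=b_2=0$, and put $k_j=\lfloor b_jv\rfloor$. Extend a pair of strategies $X_1,X_2$ on $\{0,\dots,\lfloor v_1\rfloor\}$ to a profile as follows. Outsiders bid zero. Contender $j\ge3$ draws an independent copy of $X_2$ and replaces it by $0$ if it is below $k_j$. By Kakutani's theorem there is a pair for which players $1$ and $2$ both play best responses in the extended profile.

In this profile nobody except player $1$ bids above $v$. So $u_1\ge v_1-v-1>1$ for large $v$, and $u_2=0$ by Lemma~\ref{le:two}. For $j\ge3$ we have $F_j\ge F_2$ and $v_j\le v_2$, so $W_j(k)\le W_2(k)\le k$ for all $k$. For a contender $j\ge3$ and $k\ge k_j$ we have $W_j(k)=W_2(k)$. Hence every bid used by a player $j\ge3$ gives her payoff $0$, and no bid gives more. The profile is an equilibrium. By Proposition~\ref{pr:limit}, Theorem~\ref{th:bkv} and Lemma~\ref{le:identify}, its only limit point as $v\to\infty$ is $\Eq_b$.\qed
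\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Every finite game has an equilibrium that is invariant under its symmetries~\cite{Nash51}. So $\Gamma(v)$ has an equilibrium in which all contenders use the same strategy. By Proposition~\ref{pr:limit} and Theorem~\ref{th:bkv}, such equilibria converge to $\Eq_0$. Thus the symmetric equilibrium is robust.

\textbf{Point (i).} Up to relabelling, the vectors $b$ of Proposition~\ref{pr:construct}(a) are dense among the admissible ones. The surviving set is closed.

\textbf{Point (ii).} Survival with one late player is Proposition~\ref{pr:construct}(b). Suppose that a subsequence of equilibria converges to an equilibrium with full participation and at least two late players. Pass to a further subsequence and apply Proposition~\ref{pr:top}. Here $\tau\in\{0,1\}$. The late players have $\bar u_i=0$ by Lemma~\ref{le:late}, so (A) holds.

If $\tau=0$, all $\bar u_j$ vanish. If $\tau=1$, each late player $i$ has $\sum_{l\ne i}e_l=1$, which forces $e_l=d$ for all $l\ne i$. With two late players every $e_l$ equals $d$, and again all $\bar u_j$ vanish. By Proposition~\ref{pr:small} with $\eta\to0$, all but two contenders abstain in the limit. This contradicts full participation, as $N\ge3$.

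\textbf{Point (iii).} Suppose that a subsequence of equilibria converges to an equilibrium with full participation and a late player, and apply Proposition~\ref{pr:top} as before. Since $\tau\in[0,1]$ and $\tau-\theta$ is an integer, $\tau=\theta$. So eventually $T=\lfloor v\rfloor$, which is odd. Alternative (A) holds and gives $\bar u_j\le\theta<1/(100n^2)$ for all contenders. Proposition~\ref{pr:small} and~\eqref{eq:ends} then give
\[
1-\frac1{100n}\le y_1(T)\le v-T\to\theta,
\]
a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:select}]
If $N=2$, the continuous equilibrium is unique, and it is robust by Proposition~\ref{pr:limit}. If $N\ge3$, robustness of $\Eq_0$ was shown in the last proof, and Theorem~\ref{th:main}(iii) excludes the other equilibria with full participation. If $n=N=3$, the remaining equilibria are the relabellings of $\Eq_{(0,0,1)}$, which Proposition~\ref{pr:three} excludes.\qed
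\end{proof}

\begin{proof}[of Theorem~\ref{th:min}]
Now~\eqref{eq:upper} holds for $k\ge n$, and $g_i(k+1)\le k+n+1+u_i$ holds for all $k$. The proof of Proposition~\ref{pr:limit} is unaffected, and that of Lemma~\ref{le:two} gives the bound $n+1$ in place of $1$.

For large $v$ some positive bid is used. Let $k\ge n+1$ be the lowest one, used by player $i$. By convexity,
\[
nu_i\ge g_i(1)=g_i(k)\ge2W_i(k)-g_i(k+1)\ge n+u_i ,
\]
so $u_i\ge n/(n-1)$. Comparing at her highest bid, as in Lemma~\ref{le:basic}(a), gives $u_j\ge u_i-1\ge1/(n-1)$ for every contender $j$. All contenders thus have positive payoffs, which are at most $n+1$. So Lemma~\ref{le:basic}(b) holds with $k+2n+2$ in place of $k+2$. The proof of Lemma~\ref{le:late} then shows that a player who is late in a limit point would have $u_j\to0$. Hence no limit point has a late player, and the only limit point is $\Eq_0$.\qed
\end{proof}

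\end{document}
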